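\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A reweighted Newton method for solving sparse Lasso problems exactly in a nearly dimension-free number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton augmented Lagrangian method of Li, Sun and Toh uses the sparsity of a Lasso solution to make each Newton step cheap. We prove that sparsity which survives a small reweighting of the penalty also limits the total number of Newton steps needed, on every design matrix. Our method returns an exact solution. An iteration factorizes a few matrices $I+ADA^T$, with $D$ diagonal, and solves small Lasso problems on a working set that grows by one column. If $k$ of the $n$ dual constraints are within a relative distance $\eta$ of being active, the expected number of iterations is $O(k\eta^{-1}\log^2(n/\eta))$. This bound involves no condition number, restricted eigenvalue, sample size or smallest coefficient. We then dispense with the margin $\eta$ in two ways. For arbitrary data, after a random relative change of size $\delta$ in the penalty weights, $\widetilde O((1+s)/\delta)$ iterations suffice, where $s$ is the expected sparsity of the output. The unperturbed problem, however degenerate, is solved in $\widetilde O(s^2/\delta)$ iterations if its solution stays $s$-sparse on average under such changes to any subset of the weights. For general smooth losses, the linear dependence on $k$ is optimal among methods built from working sets and reweighted ridge penalties.
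\end{abstract}

\section{Introduction}

This paper is concerned with the number of Newton systems needed to solve the Lasso problem
\begin{equation}\label{lasso}
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1,
\end{equation}
where $A\in\R^{m\times n}$ has columns $a_1,\dots,a_n$, $b\in\R^m$ and $\lambda>0$.

Li, Sun and Toh \cite{LST} solve \eqref{lasso} by a semismooth Newton augmented Lagrangian method, called {\sc Ssnal}. Its Newton matrices have the form $I+ADA^T$ with $D$ diagonal. They report convergence after few Newton steps on badly conditioned problems with up to four million columns, where first order methods often stall. Sparsity enters their analysis through the cost of one step, and their convergence rates are asymptotic. This leaves a basic question. Can the number of Newton steps be bounded in terms of sparsity, regardless of the size and conditioning of $A$?

The published bounds fall into two groups. Those in the first group depend polynomially on the spectrum of $A$. This is so for accelerated gradient methods \cite{BT}, and homotopy schemes improve on them by using restricted eigenvalues \cite{XZ}. Those in the second group allow any matrix but depend polynomially on its dimensions. Interior point methods need $O(\sqrt n\log(1/\epsilon))$ Newton steps for accuracy $\epsilon$. The factor $\sqrt n$ has been lowered to $\widetilde O(\sqrt{\operatorname{rank}A})$ for linear programs \cite{LS}, and to $\widetilde O(n^{1/3})$ for quadratic programs with an M-matrix \cite{Vladu}. Here $\widetilde O$ hides logarithmic factors. Reweighted least squares solves $\ell_1$ minimization to relative accuracy $\epsilon$ with $\widetilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ systems \cite{EV}, improving on \cite{CMMP}. Even under the null space property, the global linear rate proved for reweighted least squares in \cite{KMS} depends on $n$. Among exact methods, path following can take exponentially many steps \cite{MY}, while Clarkson's algorithm \cite{Clarkson}, applied to the dual, takes $O(m\log n)$ rounds with $O(m^2)$ columns each. Working set methods \cite{JG,MGS} exploit sparsity well in practice, but their analyses do not bound the number of rounds by the sparsity.

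We give an exact method whose iteration count depends on $n$ only through logarithms, and does not depend on $m$ or on the spectrum of $A$. Our results are the following.
\begin{enumerate}
\item Let $x^*$ solve \eqref{lasso}, and suppose that $k$ columns satisfy $|a_j^T(b-Ax^*)|>(1-\eta)\lambda$. The method stops after $O(k\eta^{-1}\log^2(n/\eta))$ iterations in expectation (Theorem~\ref{main}).
\item For arbitrary $A$ and $b$, multiply the penalty weights by suitable independent random factors in $[1,e^\delta]$. The resulting problem is solved in $O((1+s)\delta^{-1}\log^3(n/\delta))$ expected iterations, where $s$ is its expected sparsity (Theorem~\ref{smoothed}).
\item If the expected sparsity is at most $s$ whichever subset of the weights is perturbed, then \eqref{lasso} itself is solved in $O(s^2\delta^{-1}\log^4(n/\delta))$ expected iterations (Theorem~\ref{degenerate}). Neither uniqueness nor strict complementarity is required.
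\end{enumerate}
An iteration factorizes $O(\log(2/\eta)+\log\log\chi)$ Newton matrices, where $\chi=3+\max_j\|a_j\|^2\|b\|^2/(2\lambda^2)$ and $\eta$ is of order $\delta/\log n$ in the last two results. To our knowledge, these are the first bounds on the total number of Newton matrices for exact Lasso solutions that are polylogarithmic in the dimensions without a hypothesis on the design. The iteration bounds hold for every nonnegative convex loss with a Lipschitz gradient. In that generality we also prove a lower bound that is linear in $k$ (Theorem~\ref{lower}).

The method treats a working set of dual constraints exactly. Instead of discarding the other constraints, it replaces them by one ellipsoid, which costs a Newton matrix. Either the ellipsoid puts substantial weight on nearly active constraints, so that random sampling finds one, or the computed dual point violates the missing active constraints on average. In the second case a multiplicative update moves weight towards them. The usual analysis of such updates pays for the largest violation, which can be of order $\sqrt n$. We truncate each violation at a level determined by the corresponding coefficient of $x^*$. Each missing coefficient then costs only logarithmic factors, however small it is.

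Several ingredients come from earlier work. Reweighting by squared residuals is used in \cite{EV}. Running many learning rates at once \cite{KvE}, regret bounds adapted to the range of each expert \cite{BDHN}, and replenishing weights to obtain bounds on every time interval \cite{HW} are devices of online learning. Exponential perturbations are used to limit near ties in \cite{KV,MPX}. Section~\ref{sec:deg} uses Clarkson's reweighting and the sampling lemma of G\"artner and Welzl \cite{GW}. We prove the versions that we need.

Section 2 collects two preliminary facts. Section 3 presents the method, its iteration bound, the solution of its subproblems and the lower bound. Section 4 treats problems without a margin, and Section 5 concludes.

\section{Preliminaries}

We work with the composite model
\[
({\bf P})\qquad \min_{x\in\R^n}\ F(x):=h(Ax)+\|x\|_1
\]
under the following standing assumption.

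\begin{assumption}\label{ass}
The function $h:\R^m\to[0,\infty)$ is convex and its gradient is Lipschitz continuous with constant $L_h>0$. Moreover, $A\ne0$ and $n\ge3$.
\end{assumption}

A penalty $\sum_j\lambda_j|x_j|$ with positive weights is reduced to this form by replacing $a_j$ with $a_j/\lambda_j$. In particular, $({\bf P})$ covers \eqref{lasso}. All computations are in exact real arithmetic. We write $[n]=\{1,\dots,n\}$ and
\[
z(x):=-A^T\nabla h(Ax),\qquad L:=L_h\max_j\|a_j\|^2,\qquad \chi:=3+Lh(0).
\]
Since $F$ is coercive, $({\bf P})$ has a solution. A point $x$ is a solution if and only if $z_j(x)\in\partial|x_j|$ for all $j$.

For $T\subseteq[n]$ and numbers $d_j\ge0$, $j\notin T$, we shall use the subproblem
\[
{\bf Q}(T,d)\qquad \min_{x\in\R^n}\ h(Ax)+\sum_{j\in T}|x_j|+\sum_{j\notin T}\frac{x_j^2}{2d_j},
\]
where $d_j=0$ means that $x_j$ is fixed at zero. It also has a solution, and its optimality conditions are
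\begin{equation}\label{kkt}
z_j(x)\in\partial|x_j|\quad(j\in T),\qquad x_j=d_jz_j(x)\quad(j\notin T).
\end{equation}

\begin{proposition}\label{mono}
Let $z=z(x)$ and $z'=z(x')$. Then
\begin{equation}\label{coco}
L^{-1}\|z-z'\|_\infty^2\le-\ip{z-z'}{x-x'}.
\end{equation}
If $z_j\in\partial|x_j|$ and $z'_j\in\partial|x'_j|$ for all $j\in T$, then also
\begin{equation}\label{cocoT}
L^{-1}\|z-z'\|_\infty^2\le-\sum_{j\notin T}(z_j-z'_j)(x_j-x'_j).
\end{equation}
\end{proposition}

\begin{proof}
A convex function with an $L_h$-Lipschitz gradient satisfies
\[
\|\nabla h(u)-\nabla h(v)\|^2\le L_h\ip{\nabla h(u)-\nabla h(v)}{u-v};
\]
see \cite[Theorem 2.1.5]{Nesterov}. Take $u=Ax$ and $v=Ax'$, and use $|z_j-z_j'|\le\|a_j\|\,\|\nabla h(u)-\nabla h(v)\|$. This gives \eqref{coco}. Under the additional hypothesis, $(z_j-z_j')(x_j-x_j')\ge0$ for $j\in T$, which gives \eqref{cocoT}.
\end{proof}

By \eqref{coco}, all solutions of $({\bf P})$ have the same vector $z(x)$, which we denote by $z^*$. The same argument gives uniqueness of the whole vector $z(x)$ for weighted penalties, for problems with some variables fixed at zero, and for ${\bf Q}(T,d)$.

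\begin{definition}[Nearly active set]
For $\eta\in(0,1)$, let $E_\eta:=\{j\in[n]: |z_j^*|>1-\eta\}$.
\end{definition}

The set $E_\eta$ contains the support of every solution. Its being small says nothing about the conditioning of $A$. Indeed, take any $A$ of full column rank and any $x^*$, and set $b=Ax^*+A(A^TA)^{-1}\operatorname{sign}(x^*)$. Then $x^*$ solves \eqref{lasso} with $\lambda=1$, and $E_\eta$ is the support of $x^*$ for every $\eta$.

The second fact concerns the weight update. Each index carries one weight for every truncation level $H$ in a finite set $\cH\subset[2,\infty)$. All weights $w^0_{j,H}$ equal one. In round $t$ we are given a set $T_t\subsetneq[n]$. We form the probability vector
\begin{equation}\label{pi}
\pi^t_j\ \propto\ \sum_{H\in\cH}\frac{w^t_{j,H}}{H}\qquad(j\notin T_t),
\end{equation}
receive numbers $\zeta^t_j\ge0$, and set
\begin{equation}\label{update}
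w^{t+1}_{j,H}=1+w^t_{j,H}\Big(1+\frac{(\zeta^t_j)^2-1}{2H}\Big)\qquad(j\notin T_t,\ H\in\cH).
\end{equation}
The weights with $j\in T_t$ are left unchanged.

\begin{proposition}\label{regret}
Suppose that there are at most $n$ rounds and that $\sum_{j\notin T_t}\pi^t_j(\zeta^t_j)^2\le1$ in each of them. Let $\Lambda:=\ln(n(n+1)|\cH|)$. Then, for every $j$, every $H\in\cH$ and every set $I$ of consecutive rounds in which $j\notin T_t$,
\[
\sum_{t\in I}\min\{\zeta^t_j-1,\,H\}\le H\Lambda .
\]
\end{proposition}

\begin{proof}
By \eqref{pi} and the hypothesis,
\[
\sum_{j\notin T_t}\sum_{H\in\cH} w^t_{j,H}\,\frac{(\zeta_j^t)^2-1}{2H}\le0.
\]
Thus the total weight grows by at most $n|\cH|$ in a round, and every weight stays in $[1,e^\Lambda]$. For $\zeta\ge0$ put $u=(\zeta-1)/H$. Since $H\ge2$,
\[
1+\frac{\zeta^2-1}{2H}=1+u+\frac{Hu^2}{2}\ge1+u+u^2\ge e^{\min\{u,1\}}.
\]
Hence $\ln w_{j,H}$ changes by at least $\min\{\zeta^t_j-1,H\}/H$ in each round $t\in I$. Its total change over $I$ is at most $\Lambda$.
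\end{proof}

\section{A reweighted Newton method with a sparsity-dependent iteration bound}

\subsection{{\sc Rns}: A reweighted Newton sieve for $({\bf P})$}

For a probability vector $p$ on $[n]\setminus T$, write $\|z\|_p=(\sum_{j\notin T}p_jz_j^2)^{1/2}$. Given $\eta\in(0,1)$, set
\[
Z:=\sqrt{8n/\eta},\qquad \cH:=\{2,4,8,\dots,2^{\lceil\log_2Z\rceil}\}.
\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Rns}: A reweighted Newton sieve for $({\bf P})$.}\\[3pt]
Choose $\eta\in(0,1)$ and $T_0\subseteq[n]$, possibly empty. Set $w^0_{j,H}=1$. For $t=0,1,\dots$:
\begin{description}
\item[Step 1.] Compute a solution $x$ of ${\bf Q}(T_t,0)$. If $\|z(x)\|_\infty\le1$, return $x$.
\item[Step 2.] Form $\pi^t$ by \eqref{pi} and put
$p^t_j=(1-\frac\eta8)\pi^t_j+\frac{\eta}{8(n-|T_t|)}$ for $j\notin T_t$. Find $\sigma_t\ge0$ and a solution $x^t$ of ${\bf Q}(T_t,\sigma_tp^t)$ such that $z^t=z(x^t)$ satisfies
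\begin{equation}\label{radius}
\|z^t\|_{p^t}\le1-\eta/4,\qquad\text{and}\qquad \|z^t\|_{p^t}\ge1-\eta/2\ \text{ if }\sigma_t>0.
\end{equation}
\item[Step 3.] Update the weights by \eqref{update} with $\zeta^t_j=(1+\eta/8)|z^t_j|$.
\item[Step 4.] Draw one index from $p^t$ and add it to $T_t$ to obtain $T_{t+1}$.
\end{description}}}
\medskip

Section~\ref{sec:sub} shows that Step 2 can always be carried out. The next theorem is our main result.

\begin{theorem}\label{main}
Algorithm {\sc Rns} returns an exact solution of $({\bf P})$ after $N\le n$ complete iterations. If $k=|E_\eta\setminus T_0|$, then
\[
\Ex N\le\frac k\eta\Big(64\Lambda(2+\log_2Z)+68\Big)=O\Big(\frac k\eta\log^2\frac n\eta\Big).
\]
\end{theorem}

\begin{proof}
A point returned in Step 1 satisfies the optimality conditions of $({\bf P})$. Each complete iteration enlarges the working set, and the test is passed when $T_t=[n]$. Hence $N\le n$.

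Fix a solution $x^*$ with support $S$, and let
\[
M_t:=\sum_{j\notin T_t}|x^*_j|.
\]
This sequence is nonincreasing. If $M_t=0$, every solution of ${\bf Q}(T_t,0)$ solves $({\bf P})$ and the algorithm stops. Thus $M_t>0$ for $t<N$.

We have $(1+\eta/8)(1-\eta/4)\le1-\eta/8$, as well as $p^t\ge(1-\eta/8)\pi^t$ and $p^t_j\ge\eta/(8n)$. Therefore \eqref{radius} gives
\begin{equation}\label{zeta}
\sum_{j\notin T_t}\pi^t_j(\zeta^t_j)^2\le1,\qquad \zeta^t_j\le Z\quad(j\notin T_t).
\end{equation}
In particular, Proposition~\ref{regret} applies. We distinguish two kinds of iterations.

\medskip\noindent{\bf Case I:} $p^t(E_\eta\setminus T_t)>1/4$. Conditionally on the past, Step 4 then draws a new element of $E_\eta\setminus T_0$ with probability greater than $1/4$. At most $k$ such elements are ever drawn. Hence the number $B$ of these iterations satisfies
\begin{equation}\label{heavy}
\Ex B\le4k.
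\end{equation}

\noindent{\bf Case II:} $p^t(E_\eta\setminus T_t)\le1/4$. Then
\[
\|z^*\|_{p^t}^2\le\tfrac14+\tfrac34(1-\eta)^2\le(1-\eta/2)^2.
\]
Apply \eqref{cocoT} to $x^t$ and $x^*$. Using $z_j^*x_j^*=|x_j^*|$, \eqref{kkt}, the Cauchy--Schwarz inequality and \eqref{radius}, we obtain
\begin{equation}\label{signal}
\sum_{j\notin T_t}|x^*_j|\,(|z^t_j|-1)
\ \ge\ \sum_{j\notin T_t}(z^t_j-z^*_j)x^t_j
\ \ge\ \sigma_t\|z^t\|_{p^t}\big(\|z^t\|_{p^t}-\|z^*\|_{p^t}\big)\ \ge\ 0.
\end{equation}

It remains to show that \eqref{signal} cannot hold too often. For $i\in\mathbb Z$, let
\[
I_i:=\{t<N:\ 2^{i-1}<M_t\le2^i\}.
\]
These sets consist of consecutive iterations and partition the run. Fix a nonempty $I_i$, and let $S_i$ be the part of $S$ outside the working set at its first iteration. For $j\in S_i$ put $q_j=2^{-i}|x_j^*|\in(0,1]$. Let $H_j$ be the least element of $\cH$ with $H_j\ge\min\{2/q_j,Z\}$. As this minimum is at least $2$,
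\begin{equation}\label{price}
q_jH_j\le\min\{4,\,2Zq_j\}.
\end{equation}
For $t\in I_i$ define
\[
G_t:=\sum_{j\in S\setminus T_t}q_j\min\{\zeta^t_j-1,\,H_j\}.
\]
The coefficients $q_j$ in this sum add up to $2^{-i}M_t\in(1/2,1]$, so that $G_t\ge-1$ always.

We claim that $G_t\ge\eta/16$ in Case II. If no term is truncated, \eqref{signal} gives
\[
G_t=\sum_{j\in S\setminus T_t}q_j\big((1+\eta/8)|z_j^t|-1\big)\ge\frac\eta8\sum_{j\in S\setminus T_t}q_j\ge\frac\eta{16}.
\]
If the term of some index $j$ is truncated, then $H_j<Z$ by \eqref{zeta}, and therefore $H_j\ge2/q_j$. That term is at least $2$ and the others add up to at least $-1$. Thus $G_t\ge1$, and the claim is proved.

For each $j\in S_i$, the iterations $t\in I_i$ with $j\notin T_t$ are consecutive. Proposition~\ref{regret} and \eqref{price} now yield
\begin{equation}\label{phase}
\sum_{t\in I_i}G_t\le\Lambda\sum_{j\in S_i}\min\{4,\ 2Z\,2^{-i}|x_j^*|\}.
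\end{equation}
We sum \eqref{phase} over $i$. A fixed index $j$ occurs only for those $i$ with $2^{-i}|x_j^*|\le1$. Its total contribution is therefore at most
\[
\Lambda\sum_{l\ge0}\min\{4,\,2Z\,2^{-l}\}\le\Lambda(4\log_2Z+8).
\]
Only indices of $S\setminus T_0\subseteq E_\eta\setminus T_0$ occur. Consequently,
\[
\frac\eta{16}(N-B)-B\ \le\ \sum_{t<N}G_t\ \le\ k\Lambda(4\log_2Z+8).
\]
This gives $N\le\eta^{-1}\big(64k\Lambda(2+\log_2Z)+17B\big)$, and \eqref{heavy} completes the proof.
\end{proof}

\begin{remark}
The algorithm does not need to know $k$, and its output is correct for every $\eta$. The levels $H_j$ depend on $x^*$, but they appear only in the proof. With a warm start $T_0$, such as the support found for a neighbouring regularization parameter, the bound counts only the nearly active columns that $T_0$ misses.
\end{remark}

\subsection{Solving the subproblems}\label{sec:sub}

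We first bound the cost of choosing $\sigma_t$.

\begin{proposition}\label{search}
A parameter $\sigma_t$ satisfying \eqref{radius} can be found by solving $O(\log(2/\eta)+\log\log\chi)$ problems of the form ${\bf Q}(T_t,\sigma p^t)$.
\end{proposition}

\begin{proof}
Drop the index $t$. Let $x^\sigma$ solve ${\bf Q}(T,\sigma p)$, and put $z^\sigma=z(x^\sigma)$ and $\rho(\sigma)=\|z^\sigma\|_p$. If $\rho(0)\le1-\eta/4$, take $\sigma=0$. Suppose that $\rho(0)>1-\eta/4$.

For $\sigma<\sigma'$, \eqref{cocoT} and \eqref{kkt} give
$\sum_{j\notin T}p_j(z_j^\sigma-z_j^{\sigma'})(\sigma z_j^\sigma-\sigma'z_j^{\sigma'})\le0$.
By the Cauchy--Schwarz inequality,
\[
\big(\rho(\sigma)-\rho(\sigma')\big)\big(\sigma\rho(\sigma)-\sigma'\rho(\sigma')\big)\le0.
\]
It follows that $\rho(\sigma)$ is nonincreasing and $\sigma\rho(\sigma)$ is nondecreasing.

Applying \eqref{cocoT} to $x^\sigma$ and $x^0$ gives
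\[
\|z^\sigma-z^0\|_\infty\le L\sum_{j\notin T}|x_j^\sigma|\le L\sigma\rho(\sigma).
\]
Thus $\rho(0)\le(1+L\sigma)\rho(\sigma)$, and $\sigma_-:=\eta/(4L)$ satisfies $\rho(\sigma_-)\ge1-\eta/2$. Comparing $x^\sigma$ with the zero vector in ${\bf Q}(T,\sigma p)$ gives $\sigma\rho(\sigma)^2/2\le h(0)$. Here $h(0)>0$, since otherwise the zero vector would minimize $h$ and $\rho(0)$ would vanish. Hence $\sigma_+:=8h(0)$ satisfies $\rho(\sigma_+)\le1/2<1-\eta/2$.

If $\sigma_-$ is not acceptable, bisect the interval $[\ln\sigma_-,\ln\sigma_+]$, whose length is at most $\ln(32\chi/\eta)$. Until an acceptable value is met, we keep $\rho>1-\eta/4$ at the left end and $\rho<1-\eta/2$ at the right end. Since $\sigma\rho(\sigma)$ is nondecreasing, such an interval has length at least $\ln(1+\eta/4)$. The stated bound follows.
\end{proof}

For the least squares loss $h(u)=\frac12\|u-b\|^2$, the variables outside $T$ can be eliminated. Let $D$ be diagonal, with $D_{jj}=d_j$ for $j\notin T$ and $D_{jj}=0$ for $j\in T$, and let
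\[
V=I_m+ADA^T.
\]
With $y=b-Ax$, the second part of \eqref{kkt} gives $Vy=b-A_Tx_T$, where $A_T$ consists of the columns indexed by $T$. The first part of \eqref{kkt} is then the optimality condition of
\begin{equation}\label{reduced}
\min_{x_T}\ \tfrac12\|V^{-1/2}(A_Tx_T-b)\|^2+\|x_T\|_1.
\end{equation}
Thus ${\bf Q}(T,d)$ requires one factorization of $V$, its application to $|T|+1$ right-hand sides, one product $A^Ty$, and the solution of \eqref{reduced}. The last problem is a Lasso with $|T|\le|T_0|+N$ variables. Once $A_T^TV^{-1}A_T$ and $A_T^TV^{-1}b$ have been formed, it involves neither $m$ nor $n$.

Combining Theorem~\ref{main} with Proposition~\ref{search}, the expected number of Newton matrices in a whole run is
\[
O\Big(\frac k\eta\,\log^2\frac n\eta\,\Big(\log\frac2\eta+\log\log\chi\Big)\Big).
\]

\subsection{A lower bound}

The family ${\bf Q}(T,d)$ contains the subproblems of working set methods ($d=0$) and of reweighted ridge regression ($T=\emptyset$). We show that, for general losses, no method built from these subproblems has a sublinear dependence on $k$. A \emph{query} is a pair $(T,d)$ with $|T|\le\sqrt n$. Its answer is the least norm solution $x$ of ${\bf Q}(T,d)$ together with $z(x)$.

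\begin{theorem}\label{lower}
Let $k\ge1$, $n\ge100k^4$ and $A=I_n$. There is a distribution of losses satisfying Assumption~\ref{ass} with the following properties. For each loss, $({\bf P})$ has a unique solution, with $k$ nonzeros, and $|E_{1/2}|=k$. Any randomized algorithm that accesses the loss through fewer than $k$ queries finds this solution with probability less than $1/2$.
\end{theorem}

\begin{proof}
Choose distinct indices $j_1,\dots,j_k$ uniformly at random. For $1\le i,t\le k$, define
\[
\ell_i(x)=2k+1-i-2kx_{j_i}-\one^Tx,\qquad
h_t(x)=\max_{\alpha\in\R^t_+}\Big\{\sum_{i\le t}\alpha_i\ell_i(x)-\frac{\bar\alpha^2}{2}-\frac{\|\alpha\|^2}{16k}\Big\},
\]
where $\bar\alpha=\sum_i\alpha_i$. Each $h_t$ is convex and nonnegative. Its gradient is Lipschitz because the maximand is strongly concave. The maximizer and the gradient are determined by
\begin{equation}\label{alpha}
\ell_i(x)\le\bar\alpha+\frac{\alpha_i}{8k}\ \text{ with equality if }\alpha_i>0,\qquad
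z(x)=\bar\alpha\one+2k\sum_i\alpha_ie_{j_i}.
\end{equation}
The loss is $h=h_k$.

To find the solution, take $\alpha_i=1/(3k)$ and $\beta=1/3+1/(24k^2)$. Among vectors supported on $S=\{j_1,\dots,j_k\}$, the equations $\ell_i(x)=\beta$ have exactly one solution. It satisfies $\one^Tx\le2k/3$, and hence $2kx_{j_i}\ge k+1-\beta-2k/3>0$. By \eqref{alpha}, $z_j=1$ on $S$ and $z_j=1/3$ elsewhere. So this point is optimal and $E_{1/2}=S$. Every solution has the same $z$, and thus the same $\alpha$ and a support within $S$. This proves uniqueness.

Say that a query \emph{exposes} $j$ if $j\in T$ or $d_j>\|d\|_1/(24k^3)$. We claim that a query which does not expose $j_t$ has the same answer for $h_t$ as for $h_k$.

Let $x$ solve ${\bf Q}(T,d)$ for either loss, with maximizer $\alpha$. Since $z(x)\ge0$, \eqref{kkt} gives $x\ge0$. Also $\bar\alpha>0$, for otherwise $z(x)=0$, $x=0$ and $\ell_1(x)>0$, contrary to \eqref{alpha}. Equality therefore holds in \eqref{alpha} for some $i$, which gives $\bar\alpha+\one^Tx\le2k$. Hence $\bar\alpha\le2k$ and $\bar\alpha\|d\|_1\le\one^Tx\le2k$. It follows that
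\[
2kx_{j_t}=2kd_{j_t}z_{j_t}\le 2k\cdot\frac{\|d\|_1}{24k^3}\cdot3k\bar\alpha\le\frac12.
\]
For $i>t$ we obtain $\ell_i(x)\le\ell_t(x)-\frac12\le\bar\alpha+\frac14-\frac12<\bar\alpha$. By \eqref{alpha}, the maximizer for $h_k$ at $x$ is the maximizer for $h_t$ padded with zeros. The two gradients agree at $x$, so $x$ solves both subproblems. This proves the claim.

Now answer the $t$-th query using $h_t$. In this simulation the $t$-th query depends only on $j_1,\dots,j_{t-1}$ and on the algorithm's own randomness. It exposes $j_t$ with probability at most $(\sqrt n+24k^3)/(n-k)$. Unless this happens for some $t$, the simulation coincides with the true run. After fewer than $k$ queries, the simulated output depends on the instance only through $j_1,\dots,j_{k-1}$, so it is correct with probability at most $1/(n-k)$. The probability of success is at most $k(\sqrt n+24k^3)/(n-k)<1/2$.
\end{proof}

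\section{Lasso problems without a margin}

If many columns are nearly parallel, $E_\eta$ can be much larger than the support. In this section we replace $|E_\eta|$ by a sparsity parameter.

Fix $\delta\in(0,1]$ and put
\[
\tau:=\delta/\ln n,\qquad \eta:=1-e^{-\tau}\ge\tau/2.
\]
Let $\xi_1,\dots,\xi_n$ be independent exponential variables with mean one. For $R\subseteq[n]$, consider
\[
{\bf P}(R,\xi)\qquad\min_x\ h(Ax)+\sum_j\lambda_j|x_j|,\qquad
\lambda_j=\begin{cases}1,&j\in R,\\ \max\{1,e^{\delta-\tau\xi_j}\},&j\notin R.\end{cases}
\]
All weights lie in $[1,e^\delta]$, and ${\bf P}([n],\xi)$ is $({\bf P})$. Let $s(R,\xi)$ be the least number of nonzeros in a solution of ${\bf P}(R,\xi)$. We apply {\sc Rns} to this problem after rescaling the columns, which does not increase $\chi$.

\subsection{Randomly weighted problems}

The following is a smoothed bound in the spirit of \cite{ST}. Only the $n$ penalty weights are perturbed, so $A$ and $b$ are arbitrary and every linear dependence among the columns is preserved. Random penalty weights are also used for statistical purposes in the randomized Lasso \cite{MB}.

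\begin{theorem}\label{smoothed}
For every $R\subseteq[n]$, Algorithm {\sc Rns} with $T_0=R$ and the above $\eta$ solves ${\bf P}(R,\xi)$ exactly. Its expected number of iterations, over $\xi$ and its own draws, is
\[
O\Big(\frac{1+\Ex\,s(R,\xi)}{\delta}\,\log^3\frac n\delta\Big).
\]
\end{theorem}

\begin{proof}
Let $z$ be the common vector $z(x)$ of the solutions of ${\bf P}(R,\xi)$. The parameter in Theorem~\ref{main} is
\[
k=\big|\{j\notin R:\ |z_j|>e^{-\tau}\lambda_j\}\big|.
\]
It suffices to prove that $\Ex k\le e\,(1+\Ex\,s(R,\xi))$.

Fix $j\notin R$. Let $x'$ solve ${\bf P}(R,\xi)$ under the additional constraint $x_j=0$, and put $u_j=|z_j(x')|$. This number is uniquely defined and does not depend on $\xi_j$. If $u_j\le\lambda_j$, then $x'$ solves the unconstrained problem and $|z_j|=u_j$. If $u_j>\lambda_j$, then every solution has $x_j\ne0$, since a solution with $x_j=0$ would have $|z_j|=u_j>\lambda_j$. In both cases $|z_j|\le u_j$. Therefore
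\begin{equation}\label{count}
k\le\big|\{j\notin R:\lambda_j<e^\tau u_j\}\big|,\qquad
\big|\{j\notin R:\lambda_j<u_j\}\big|\le s(R,\xi).
\end{equation}
We have $\Prb(\lambda_j<v)=\min\{1,v^{1/\tau}/n\}$ for $v>1$, and $\Prb(\lambda_j<v)=0$ for $v\le1$. Treating $u>1$ and $u\le1$ separately gives
\[
\Prb(\lambda_j<e^\tau u)\le e\,\Prb(\lambda_j<u)+e/n\qquad(u\ge0).
\]
Apply this with $u=u_j$, conditionally on the other weights. Summing over $j$ and using \eqref{count} proves the bound on $\Ex k$.
\end{proof}

\begin{remark}
With $R=\emptyset$, Theorem~\ref{smoothed} is an output-sensitive guarantee for $({\bf P})$ with no hypothesis on the data. The output $x$ satisfies
\[
\|z(x)\|_\infty\le e^\delta,\qquad z_j(x)\operatorname{sign}(x_j)\ge1\ \text{ if }x_j\ne0,\qquad F(x)\le e^\delta\min F.
\]
The expected number of iterations is $\widetilde O((1+\Ex\|x\|_0)/\delta)$, where $\|x\|_0$ is the number of nonzeros.
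\end{remark}

\subsection{Exact solution of degenerate problems}\label{sec:deg}

We finally remove the perturbation from the answer.

\begin{definition}[Stable sparsity]
Let $s\ge1$ be an integer. Problem $({\bf P})$ is \emph{$(s,\delta)$-stably sparse} if $\Ex\,s(R,\xi)\le s$ for every $R\subseteq[n]$.
\end{definition}

This holds in particular if every problem with weights in $[1,e^\delta]$ has a solution with at most $s$ nonzeros. It allows nonunique solutions and any number of nearly active constraints.

For example, take the least squares loss in $\R^{n+1}$, with $b=6e_0$ and $a_j=(1-j\gamma)e_0+\varepsilon e_j$, where $0<\gamma<1/(2n)$. For each $R$, the ratio $(1-j\gamma)/\lambda_j$ almost surely has a unique maximizer, and this index is the support once $\varepsilon$ is small enough. By dominated convergence, the problem is $(2,\delta)$-stably sparse for small $\varepsilon$. Yet $E_\eta=[n]$ for all $\eta\ge n\gamma$, and $\gamma$ may be arbitrarily small.

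\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Rns}$^+$: An exact method for stably sparse problems.}\\[3pt]
Given $s$ and $\delta$, set $\omega=\one\in\R^n$ and repeat the following steps.
\begin{description}
\item[Step 1.] Draw $4s^2$ indices independently, with probabilities proportional to $\omega$, and let $R$ be the set drawn. Draw a fresh vector $\xi$.
\item[Step 2.] Compute a solution $x$ of ${\bf P}(R,\xi)$ as in Theorem~\ref{smoothed}. Let $U=\{j:|z_j(x)|>1\}$.
\item[Step 3.] If $U=\emptyset$, return $x$. Otherwise double $\omega_j$ for every $j\in U$.
\end{description}}}
\medskip

\begin{theorem}\label{degenerate}
Any point returned by Algorithm {\sc Rns}$^+$ solves $({\bf P})$ exactly. If $({\bf P})$ is $(s,\delta)$-stably sparse, the algorithm stops almost surely, after $O(s\log n)$ repetitions in expectation. The expected total number of iterations of {\sc Rns} is
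\[
O\Big(\frac{s^2}{\delta}\,\log^4\frac n\delta\Big).
\]
\end{theorem}

\begin{proof}
Write $z=z(x)$ in Step 2. If $x_j\ne0$, then $z_j=\lambda_j\operatorname{sign}(x_j)$ with $\lambda_j\ge1$. When $U=\emptyset$, this forces $z_j=\operatorname{sign}(x_j)$, so $x$ solves $({\bf P})$.

Taking $R=[n]$ in the definition, we get a solution $x^*$ of $({\bf P})$ whose support $S$ has at most $s$ elements. We first show that a nonempty $U$ meets $S$. If $|z_j|\le1$ on $S$, then
\[
\ip{z-z^*}{x-x^*}=\sum_j(\lambda_j|x_j|-z_j^*x_j)+\sum_{j\in S}(|x_j^*|-z_jx_j^*)\ge0.
\]
By \eqref{coco}, $z=z^*$, and hence $U=\emptyset$.

Next we bound the weight of $U$, conditionally on the past. Let $K=4s^2$, let $j_1,\dots,j_K$ be the indices drawn in Step 1, and let $j_0$ be one more independent draw. Put $R^+=\{j_0,\dots,j_K\}$ and $R^l=\{j_i:i\ne l\}$. Call a position $l$ \emph{violated} if $|z_{j_l}(x')|>1$ for the solutions $x'$ of ${\bf P}(R^l,\xi)$.

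If $l$ is violated, then $j_l\notin R^l$, so $j_l$ was drawn only once. Moreover, $j_l$ lies in the support of every solution of ${\bf P}(R^+,\xi)$. Indeed, a solution $x'$ with $x'_{j_l}=0$ would also solve ${\bf P}(R^l,\xi)$, and it has $|z_{j_l}(x')|\le1$. Thus at most $s(R^+,\xi)$ positions are violated. The positions are exchangeable and $\xi$ is independent of them. Hence
\[
\Ex\,\frac{\sum_{j\in U}\omega_j}{\|\omega\|_1}=\Prb(\text{position $0$ is violated})\le\frac{s}{K+1}\le\frac1{4s}.
\]

Let $\omega^i$ be the weight vector after $i$ repetitions, kept constant after termination. The last inequality gives $\Ex\|\omega^i\|_1\le ne^{i/(4s)}$. If none of the first $i$ repetitions returns, some weight in $S$ has been doubled at least $i/s$ times. By Markov's inequality, this event has probability at most
\[
ne^{i/(4s)}2^{-i/s}\le ne^{-0.4\,i/s}.
\]
The expected number of repetitions is therefore $O(s\log n)$. Conditionally on the past and on $R$, Theorem~\ref{smoothed} bounds the expected number of iterations in one repetition by $O(s\delta^{-1}\log^3(n/\delta))$. Summing over the repetitions proves the theorem.
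\end{proof}

\section{Conclusion}

We have shown that a Lasso problem with stable sparsity can be solved exactly, on any design, with a number of Newton matrices that is polynomial in the sparsity and in $1/\delta$, polylogarithmic in the number of columns, and doubly logarithmic in the scale of the data. Under a margin, or after a random reweighting, the dependence on the number of nearly active constraints or on the expected sparsity is linear.

The bounds concern the algorithms introduced here, and not {\sc Ssnal} itself. Their Newton matrices involve all columns outside the working set, so we claim fewer linear systems and not a lower operation count for dense matrices. We have not analyzed rounding errors or run numerical experiments. Nor do we know whether the factor $s^2$ in Theorem~\ref{degenerate} can be lowered to $s$, or whether sparsity without any stability suffices for such a bound on the total number of systems.

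\begin{thebibliography}{99}\small
\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.
\bibitem{BDHN} S. Bubeck, N. R. Devanur, Z. Huang and R. Niazadeh, Multi-scale online learning: Theory and applications to online auctions and pricing, J. Mach. Learn. Res., 20 (2019).
\bibitem{CMMP} H. H. Chin, A. Madry, G. L. Miller and R. Peng, Runtime guarantees for regression problems, ITCS, 2013; arXiv:1110.1358.
\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM, 42 (1995), pp.~488--499.
\bibitem{EV} A. Ene and A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, ICML, 2019; arXiv:1902.06391.
\bibitem{GW} B. G\"artner and E. Welzl, A simple sampling lemma: Analysis and applications in geometric optimization, Discrete Comput. Geom., 25 (2001), pp.~569--590.
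\bibitem{HW} M. Herbster and M. K. Warmuth, Tracking the best expert, Machine Learning, 32 (1998), pp.~151--178.
\bibitem{JG} T. B. Johnson and C. Guestrin, Blitz: A principled meta-algorithm for scaling sparse optimization, ICML, 2015.
\bibitem{KV} A. Kalai and S. Vempala, Efficient algorithms for online decision problems, J. Comput. System Sci., 71 (2005), pp.~291--307.
\bibitem{KvE} W. M. Koolen and T. van Erven, Second-order quantile methods for experts and combinatorial games, COLT, 2015.
\bibitem{KMS} C. K\"ummerle, C. Mayrink Verdun and D. St\"oger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, NeurIPS, 2021.
\bibitem{LS} Y. T. Lee and A. Sidford, Solving linear programs with $\widetilde O(\sqrt{\rm rank})$ linear system solves, arXiv:1910.08033, 2019.
\bibitem{LST} X. Li, D. Sun and K.-C. Toh, A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems, SIAM J. Optim., 28 (2018), pp.~433--458; arXiv:1607.05428.
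\bibitem{MY} J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, ICML, 2012; arXiv:1205.0079.
\bibitem{MGS} M. Massias, A. Gramfort and J. Salmon, Celer: A fast solver for the Lasso with dual extrapolation, ICML, 2018; arXiv:1802.07481.
\bibitem{MB} N. Meinshausen and P. B\"uhlmann, Stability selection, J. R. Stat. Soc. Ser. B, 72 (2010), pp.~417--473.
\bibitem{MPX} G. L. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts, SPAA, 2013.
\bibitem{Nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM, 51 (2004), pp.~385--463.
\bibitem{Vladu} A. Vladu, Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices, arXiv:2504.20619, 2025.
\bibitem{XZ} L. Xiao and T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim., 23 (2013), pp.~1062--1091.
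\end{thebibliography}

\end{document}
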